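# Convolution Estimation of a Response Density When Design and Errors Are Not Smooth: Minimax Rates on Average over a Linear Trend

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convolution estimators of the response density in regression can converge at the parametric rate, but existing results require smooth densities. We ask how much of this smoothness is needed for a typical regression function. We consider $Y=g(X)+\theta\cdot X+e$, with $X\in[0,1]^d$, an independent centred error of finite variance, and all components unknown. The mean integrated squared error (MISE) is averaged over $\theta$ in a cube. Suppose that $X$ and $e$ give mass $O(r^a)$ and $O(r^b)$ to balls of radius $r$, where $a+b>1$, and that $g$ lies in a known class with uniform entropy exponent below $\max(a,b)$. A corrected convolution estimator then has averaged MISE $O(n^{-(a+b-1)/\max(a,b)})$, with a factor $\log n$ when $a=b=1$. This rate is minimax for classes containing the constants in $[0,1]$. If both densities are merely bounded, $d\ge2$, and $g$ lies in a Hölder ball of any order above one, the MISE is $O(n^{-1})$ for almost every $\theta$. Below order one the averaged minimax rate is polynomially slower, in every dimension.

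KEY WORDS: Convolution estimator, Minimax rate, Nonparametric density estimation, Projection theorem, Singular distribution.

## 1. Introduction

The accuracy of a kernel density estimator is limited by its variance, which is of order $(nh)^{-1}$ at bandwidth $h$. For responses from a regression model $Y=g(X)+e$ with $e$ independent of $X$, Støve & Tjøstheim (2007) proposed the convolution estimator

$$\frac1{n^2h}\sum_{i=1}^n\sum_{j=1}^nK\Big(\frac{y-\tilde g(X_i)-\tilde e_j}{h}\Big),\tag{1}$$

where $\tilde g$ estimates $g$ and the $\tilde e_j$ are residuals. For known $g$, their variance formula has terms of order $n^{-1}$ and one of order $(n^2h)^{-1}$. They take $h$ of order $n^{-1/4}$ and control the bias by two derivatives. Yet the formula tolerates a bandwidth as small as $n^{-1}$. At such a resolution, do the densities of $X$ and $e$ have to be smooth at all?

There are two obstacles. First, oscillations of the two densities can resonate and survive in the convolution. Second, an ordinary regression estimate blurs the residuals on a scale much larger than $n^{-1}$.

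We show that the first obstacle is confined to exceptional regression functions and that the second can be removed. To give "exceptional" a meaning, we include a linear trend,

$$Y_i=g_\theta(X_i)+e_i,\qquad g_\theta(x)=g(x)+\theta\cdot x,\qquad\theta\in\Theta=[-1,1]^d.\tag{2}$$

The pairs $(X_i,e_i)$ are independent copies of $(X,e)$, and $e$ is independent of $X$. The function $g$, the vector $\theta$ and both distributions are unknown. The target is the density $f_\theta$ of $Y$.

We find the minimax rate of the MISE averaged over $\theta$, under an entropy condition on $g$ and bounds on the mass of small balls. Both $X$ and $e$ may be singular. For bounded densities and $g$ in a Hölder ball of order $\beta>1$, the rate is $n^{-1}\log n$ when $d=1$ and $n^{-1}$ when $d\ge2$. The threshold $\beta=1$ is sharp and does not increase with $d$.

Root-$n$ estimation of convolutions goes back to Frees (1994); see also Saavedra & Cao (2000) and Giné & Mason (2007). For nonparametric regression, Schick & Wefelmeyer (2013) prove a functional central limit theorem and construct an efficient estimator. They assume a scalar covariate whose density is bounded below and of bounded variation, a twice differentiable error density, and a $C^2$ regression function with positive derivative. Escanciano & Jacho-Chávez (2012) allow several covariates, and require among other things a Lipschitz density for $g(X)$. These results hold for every regression function satisfying their conditions. Ours concern rates only and allow exceptional trends. In return, they need no smoothness of either density, no lower bound on the design density, and no monotonicity.

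The effect of averaging over $\theta$ is the mechanism behind the projection theorems of Marstrand (1954), Kaufman (1968), Falconer (1982) and Peres & Schlag (2000). Defining a typical function through linear perturbations follows Hunt, Sauer & Yorke (1992). It is also classical that a rough error density makes location easier to estimate (Ibragimov & Has'minskii 1981). What appears to be new is that these effects can be combined when $g$ and the error law are unknown. We make the average over $\theta$ act on the bias from estimating $g$, as well as on the smoothing bias.

Section 2 defines the estimator and Section 3 gives its rates. Section 4 contains lower bounds and a comparison with the kernel estimator. Section 5 concludes, and the proofs are in the appendix.

## 2. The estimator

We use three subsamples of size $n$, with $n$ a power of two. For other sample sizes we discard at most half of the observations, which affects only constants. Write

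$$\chi_z(t)=e^{itz},\qquad\varphi_e=\mathrm E\chi_e,\qquad\varphi_Y=\mathrm E\chi_Y,\qquad\kappa_v=\mathrm E\chi_{v(X)}.$$

We estimate $\varphi_Y=\kappa_{g_\theta}\varphi_e$ separately on the frequency bands $(0,T_0],(T_0,T_1],\dots,(T_{J-1},T_J]$. On a band $I=(S,T]$, let $\|\cdot\|$ be the norm of $L^2(I;\mathbb C)$ and let $\langle F,G\rangle=\operatorname{Re}\int_IF\bar G$.

Given a function $v$ and an operator $A$ on $L^2(I)$, put $U_i=v(X_i)$ and $R_i=Y_i-U_i$, and consider

$$\hat\varphi=\frac1{n(n-1)}\sum_{i\ne j}\chi_{U_i}\,(1-A)\chi_{R_j}+\frac1n\sum_i\chi_{U_i}\,A\chi_{R_i}.\tag{3}$$

For $A=0$ this is the Fourier form of (1), with the sinc kernel and without the diagonal. For $A=1$ it is the Fourier form of the ordinary kernel estimator. Our $A$ will be close to the projection onto the residual density and its first few derivatives. These are the directions in which a small regression error acts. The correction is related to higher order orthogonalization (Mackey, Syrgkanis & Zadik 2018; Bonhomme, Jochmans & Weidner 2024).

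Let $\mathcal G$ be a known class containing $g$. Each band has a tuning parameter $\Lambda\ge2T$, and we set $\epsilon=1/(20\Lambda)$. Let $\mathcal H$ be the Hardy space of the disc $\{t\in\mathbb C:|t|<\Lambda\}$. It consists of the functions $\psi(t)=\sum_{k\ge0}\psi_k(t/\Lambda)^k$ with $\|\psi\|_{\mathcal H}^2=\sum|\psi_k|^2<\infty$.

Fix $\xi\in\Theta$ and carry out Steps 1–4 on each band.

**Step 1.** Take a minimal $\epsilon$-net $\mathcal N_0$, in the supremum norm, within the class $\{g+\theta'\cdot x:g\in\mathcal G,\ \theta'\in2\Theta\}$. The candidate regression functions are $\mathcal N=\{v_0+\xi\cdot x:v_0\in\mathcal N_0\}$.

**Step 2.** For $v\in\mathcal N$, compute $p_v=n^{-1}\sum_i\chi_{Y_i-v(X_i)}$ from the first subsample. Define $M_v:\mathcal H\to L^2(I)$ by $M_v\psi=\psi p_v$, and put

$$A_v=M_vM_v^*(M_vM_v^*+n^{-2})^{-1},\qquad[F]_v^2=\langle F,(1-A_v)F\rangle.$$

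**Step 3.** Let $B$ be the least odd integer exceeding $8\log(2n^2|\mathcal N|)$. Form $B$ disjoint blocks of size $\lfloor n/B\rfloor$ from the second subsample, and write $\mathbb P$ for the average over a block. For $u,v\in\mathcal N$ compute the following statistic in each block.

On the lowest band, with $s_{uv}=\operatorname{sgn}(u-v)1\{|u-v|>4\epsilon\}$,

$$Z_{uv}=\mathbb P\{s_{uv}(X)(Y-v(X))-2\epsilon|s_{uv}(X)|\}.\tag{4}$$

On the other bands, with $F_{uv}(x)=p_u\chi_{u(x)-v(x)}$ and $0/0=0$,

$$Z_{uv}=\frac{\mathbb P\langle F_{uv}(X),(1-A_v)\chi_{Y-v(X)}\rangle}{(\mathbb P[F_{uv}(X)]_v^2)^{1/2}}.\tag{5}$$

Let $\hat v$ minimize $\max_u\operatorname{med}Z_{uv}$, where the median is over blocks. Ties are broken by a fixed ordering of $\mathcal N_0$.

**Step 4.** Compute (3) from the third subsample, with $v=\hat v$ and $A=A_{\hat v}$.

**Step 5.** Join the bands and set $\hat f_\xi(y)=\pi^{-1}\operatorname{Re}\int_0^{T_J}e^{-ity}\hat\varphi(t)\,dt$. The estimator is $\hat f=2^{-d}\int_\Theta\hat f_\xi\,d\xi$.

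Step 3 is selection by tests, in the manner of Birgé (2006) and Lugosi & Mendelson (2020). Statistic (5) uses the fine structure of the error law within the band to locate the regression function. If there is little such structure, $\hat v$ may be poor, but then there is also little to estimate in that band.

## 3. Asymptotic properties

Fix $a\in(0,d]$, $b\in[0,1]$, $\gamma>0$ and $L<\infty$, and put $m=\max(a,b)$. We assume the following.

> **A1:** $X\in[0,1]^d$, and $\Pr(|X-x|\le r)\le Lr^a$ for all $x$ and all $r>0$.
>
> **A2:** $\mathrm Ee=0$, $\mathrm Ee^2\le L$, and $\Pr(|e-z|\le r)\le Lr^b$ for all $z$ and all $r>0$.
>
> **A3:** $g\in\mathcal G$, a uniformly bounded class of measurable functions whose $\epsilon$-entropy in the supremum norm is $O(\epsilon^{-\gamma})$.
>
> **A4:** $a+b>1$ and $\gamma<m$.

The values $a=d$ and $b=1$ correspond to bounded densities. Smaller values admit singular laws. A Hölder ball of order $\beta$ satisfies A3 with $\gamma=d/\beta$ (Kolmogorov & Tikhomirov 1961). For bounded densities, A4 therefore says $\beta>1$.

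Let $P$ denote the triple consisting of $g$ and the laws of $X$ and $e$. Define

$$R_n(\hat f;P,\theta)=\mathrm E\int(\hat f-f_\theta)^2,\qquad\bar R_n(\hat f)=\sup_P\,2^{-d}\int_\Theta R_n(\hat f;P,\theta)\,d\theta,$$

where the supremum is over A1–A3. Thus $P$ may be chosen adversarially for each $n$, but not as a function of $\theta$. Put

$$r_n=\begin{cases}n^{-1}\log n,&a=b=1,\\ n^{-(a+b-1)/m},&\text{otherwise.}\end{cases}$$

We tune the estimator by $T_0=n^{1/(9+4m)}$, $\Lambda_0=T_0^2$, and $\Lambda_j=n^\eta T_j$ for $j\ge1$. Here $\eta>0$ is sufficiently small, depending only on $a,b,\gamma$. The remaining band edges are as follows.

- If $a>1$ and $b=1$, take $T_j=n^{j\eta}T_0$ and stop at the first $T_J\ge n^{1/a+\eta}$.
- Otherwise, take $T_j=2^jT_0$ and stop at the last $T_J\le n^{1/m}$.

**Theorem 1.** *Under A1–A4, the response has a square integrable density for almost every $\theta$, and $\bar R_n(\hat f)=O(r_n)$.*

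The exponent has a simple interpretation. On average over $\theta$, the details of $f_\theta$ finer than $h$ have squared norm at most of order $h^{a+b-1}$. Resolving the design, the errors and the regression function at scale $h$ takes about $h^{-a}$, $h^{-b}$ and $h^{-\gamma}$ observations. The estimator needs only the largest of these three numbers.

When $r_n=n^{-1}$, the average can be replaced by a statement about individual trends.

**Theorem 2.** *Assume A1–A3 with $b=1$ and $a>\max(1,\gamma)$. Let $d-a+\max(1,\gamma)<s\le d$, and tune $\hat f$ with $a+s-d$ in place of $a$. Then, for each $P$,*

$$R_n(\hat f;P,\theta)=O(n^{-1})$$

*for all $\theta\in\Theta$ outside a set of $s$-dimensional Hausdorff measure zero. In particular, with $s=d$, this holds for almost every $\theta$.*

The exceptional set depends on $P$, and the implied constant depends on $P$ and $\theta$. For bounded densities, $d\ge2$ and Hölder order $\beta>1$, any $s\in(\max(1,d/\beta),d]$ is allowed.

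## 4. Evaluating the convolution estimator

We evaluate $\hat f$ by comparing rates. Let $R_n^*$ be the infimum of $\bar R_n$ over all estimators. Let $R_n^{\rm ker}$ be its infimum over kernel estimators $n^{-1}\sum_iK_n(y-Y_i)$ with nonrandom $K_n\in L^2$.

**Theorem 3.** *Suppose that $a+b>1$, that $\mathcal G$ contains the constants in $[0,1]$, and that $L$ exceeds a constant depending only on $d$. Then, for large $n$:*

*(a) $R_n^*\ge cr_n$, even if $\theta$ is known.*

*(b) $R_n^{\rm ker}\asymp n^{-(a+b-1)/(a+b)}$.*

*(c) At the single trend $\theta=(1,0,\dots,0)$, every estimator has $\sup_PR_n\ge1/128$.*

Part (a) shows that Theorem 1 is sharp. Part (c) shows that, without the average over $\theta$, not even uniform consistency is possible. Table 1 gives examples. When $a=b$, the convolution estimator doubles the exponent of the best kernel estimator.

| Design | Error | Hölder order | Best kernel | Convolution (minimax) |
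|---|---|---|---|---|
| bounded density, $d\ge2$ | bounded density | $\beta>1$ | $n^{-d/(d+1)}$ | $n^{-1}$ |
| bounded density, $d=1$ | bounded density | $\beta>1$ | $n^{-1/2}$ | $n^{-1}\log n$ |
| Cantor type, $d=1$ | bounded density | $\beta>1$ | $n^{-0.387}$ | $n^{-0.631}$ |
| Cantor type, $d=1$ | Cantor type | $\beta>\log3/\log2$ | $n^{-0.208}$ | $n^{-0.415}$ |

Table 1: Orders of the averaged MISE, with rounded exponents. "Cantor type" means exponent $\log2/\log3$ in A1 or A2.

The logarithm for $d=1$ is not an artefact of averaging. For $g(x)=x^2$, the proof gives the same lower bound at each $\theta\in(-1,0)$, where $g_\theta$ has a critical point. Schick & Wefelmeyer (2009, 2013) noted this loss for the convolution estimator at critical points.

Although the densities need no smoothness, the regression function does.

**Theorem 4.** *Let $a=d$ and $b=1$, let $L$ be as in Theorem 3, and let $\mathcal G$ be the unit Hölder ball of order $\beta$.*

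*(a) If $\beta>1$, then $R_n^*\asymp n^{-1}$ for $d\ge2$, and $R_n^*\asymp n^{-1}\log n$ for $d=1$.*

*(b) If $\beta=1$ (the Lipschitz ball), then $R_n^*=O(n^{-1}\log^2n)$.*

*(c) If $\beta<1$, then $R_n^*\ge cn^{-1+\delta}$ for some $\delta>0$. This holds even if $\theta$ and the design law are known and the errors are known to be uniform.*

## 5. Conclusions

For almost every linear trend, the parametric rate for the response density is attainable with merely bounded design and error densities, provided there are at least two covariates and $g$ has Hölder order above one. For singular laws satisfying A1–A4, the averaged minimax rate is determined by the two exponents $a$ and $b$.

The estimator requires knowledge of $a$, $b$ and $\mathcal G$, and it searches over very large nets. It establishes what is statistically possible but is not a practical algorithm. We have not determined the exact rate for $\beta\le1$. Nor do we know whether a derivative bounded away from zero removes the logarithm when $d=1$.

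## Appendix A: Proofs

Constants $c,C>0$ do not depend on $n$, $P$, $\theta$, $\xi$ or the band, and $n$ is large. We write $\mathrm E_X$ for expectation over a new covariate with the data held fixed. By Plancherel's identity and Jensen's inequality, it suffices to bound $\mathrm E\int_0^\infty|\hat\varphi-\varphi_Y|^2$, averaged over $\xi$, with $\hat\varphi=0$ beyond $T_J$.

The first lemma is standard in Fourier analysis; see Strichartz (1990) and Falconer (1982).

**Lemma 1.** *For a band with $T\ge1$, any $F\in L^2(I)$ and any real $z$,*

$$\|\varphi_e\|^2\le CT^{1-b},\qquad\mathrm E\Big|\int_IF\bar\chi_{e+z}\Big|^2\le CT^{1-b}\|F\|^2.\tag{6}$$

*If a probability measure $\sigma$ on $\Theta$ gives mass $O(r^s)$ to balls of radius $r$, then for $t\ge1$ and any complex function $w$,*

$$\int\big|\mathrm E\{w(X)e^{it\theta\cdot X}\}\big|^2\sigma(d\theta)\le Ct^{-(a+s-d)}\,\mathrm E|w(X)|^2.\tag{7}$$

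*Proof.* Put $\Phi(u)=\mathrm E\{w(X)e^{iu\cdot X}\}$ and let $X'$ be an independent copy of $X$. Majorizing the indicator of a ball by a Gaussian gives

$$\int_{|u|\le R}|\Phi|^2\le CR^d\,\mathrm E\big\{|w(X)w(X')|e^{-R^2|X-X'|^2/2}\big\}\le CR^{d-a}\,\mathrm E|w(X)|^2.\tag{8}$$

The last step uses $2|ww'|\le|w|^2+|w'|^2$ and A1. The same inequality holds for $e$, with $(1,b)$ in place of $(d,a)$. Taking $w=1$ gives the first part of (6), and duality gives the second.

Since $X$ is bounded, $\Phi=\Phi*\Psi$ for a fixed Schwartz function $\Psi$. Hence $|\Phi|^2\le C|\Phi|^2*|\Psi|$. The condition on $\sigma$ gives

$$\int|\Psi(t\theta-u)|\,\sigma(d\theta)\le Ct^{-s}(1+|u|/t)^{-d-1}.$$

Applying (8) with $R=2^kt$ and summing over $k\ge0$ proves (7). ∎

Until the proof of Theorem 2, $\sigma$ is uniform on $\Theta$, so $s=d$. Taking $w=e^{itg}$ in (7), and using (6) on dyadic intervals, we obtain

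$$\int\!\!\int_T^\infty|\varphi_Y(t)|^2\,dt\,\sigma(d\theta)\le CT^{1-a-b}.\tag{9}$$

In particular, $f_\theta$ exists and is square integrable for almost every $\theta$.

In Lemmas 2–5 we fix $\theta$, $\xi$ and a band with $T\le n^2$, $T^b\le n$ and $B\le n$. These conditions are verified in the proof of Theorem 1. By A3, and since $\Lambda\ge T_0$, we have $B\le C\Lambda^\gamma$. Put $\tau=1+\log n/\log(\Lambda/T)$, and let $\|\psi\|_\infty$ be the supremum over the disc $|t|<\Lambda$. The choice of $\epsilon$ gives

$$\|\chi_z-1\|_\infty\le\tfrac18\ \text{ for }|z|\le2\epsilon,\qquad\|\chi_z-1\|_\infty\le\tfrac13\ \text{ for }|z|\le5\epsilon.\tag{10}$$

**Lemma 2.** *We have $0\le A_v\le1$, $\operatorname{tr}A_v\le C\tau$, and $\|(1-A_v)F\|\le[F]_v\le\|F\|$. For $\psi$ bounded and analytic on the disc,*

$$[F]_v\le\|F-\psi p_v\|+\|\psi\|_\infty/n,\qquad[\psi F]_v\le\|\psi\|_\infty[F]_v.\tag{11}$$

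*Proof.* The definition gives $0\le A_v\le1$, and hence the comparison of norms. Since $|p_v|\le1$, the restriction of $M_v$ to functions vanishing to order $k$ at zero has squared norm at most $2T(T/\Lambda)^{2k}$. This subspace has codimension $k$, so the min–max principle yields

$$\operatorname{tr}A_v\le\sum_{k\ge0}\min\{1,2n^2T(T/\Lambda)^{2k}\}\le C\tau.$$

The ridge regression identity reads

$$[F]_v^2=\min_{\psi_1\in\mathcal H}\{\|F-\psi_1p_v\|^2+n^{-2}\|\psi_1\|_{\mathcal H}^2\}.$$

Both parts of (11) follow from it, because $\|1\|_{\mathcal H}=1$ and multiplication by $\psi$ has norm at most $\|\psi\|_\infty$ on both $\mathcal H$ and $L^2(I)$. ∎

By (10) and (11), a shift of size $\epsilon$ causes only a small *relative* error in the norm $[\cdot]_v$. This is why a net of mesh $\epsilon$ is fine enough. Define

$$F_v(x)=\mathrm E(\chi_{Y-v(X)}\mid X=x)=\varphi_e\chi_{g_\theta(x)-v(x)},\qquad Q(v)^2=\mathrm E_X[F_v(X)]_v^2.$$

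**Lemma 3.** *Given the first two subsamples, the estimator (3) with $A=A_v$ has bias*

$$\mathcal B_v=-\mathrm E_X\{(\chi_{v(X)}-\kappa_v)(1-A_v)F_v(X)\}\tag{12}$$

*and integrated variance at most $C(\tau T^{1-b}+\|\kappa_v\|^2)/n$.*

*Proof.* The mean of (3) is $\kappa_v\mathrm E_X(1-A)F_v(X)+\mathrm E_X\{\chi_{v(X)}AF_v(X)\}$, while $\varphi_Y=\mathrm E_X\{\chi_{v(X)}F_v(X)\}$. This gives (12).

Expand in eigenvectors of $A$ and apply (6) conditionally on $X$. This gives $\mathrm E\|A\chi_R\|^2\le CT^{1-b}\operatorname{tr}A^2\le C\tau T^{1-b}$, which bounds the variance of the second sum in (3).

For the first sum put $V=(1-A)\chi_R$. By the Hoeffding decomposition its integrated variance is at most

$$\frac Cn\big(\|\mathrm EV\|^2+\mathrm E\|\kappa_vV\|^2\big)+\frac C{n^2}\mathrm E\|V\|^2.$$

Here $\|\mathrm EV\|\le\|\varphi_e\|$, $\|\kappa_vV\|\le\|\kappa_v\|+\|A\chi_R\|$, and $\|V\|^2\le T\le nT^{1-b}$. ∎

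For the next two lemmas, fix a nonrandom $u^*\in\mathcal N$ within $\epsilon$ of $g_\theta$. Suppose that independent block statistics each satisfy a given one-sided inequality with probability at least $3/4$. By Hoeffding's inequality, their median violates it with probability at most $e^{-B/8}$. Thus $2|\mathcal N|$ such inequalities hold simultaneously for the medians, with probability at least $1-n^{-2}$.

**Lemma 4.** *On every band except the lowest, $\mathrm EQ(\hat v)^2\le C(T+T^{1-b}B)/n$.*

*Proof.* Put $\psi_0=\mathrm E\chi_{g_\theta(X)-u^*(X)}$ and write $p_{u^*}=\psi_0\varphi_e+\zeta$. Then $\mathrm E\|\zeta\|^2\le T/n$. Condition on the first subsample.

We have $F_{u^*}(x)=\psi_x(p_{u^*}-\zeta)$, where $\psi_x=\chi_{g_\theta(x)-u^*(x)}/\psi_0$. By (10), $\psi_x$ is analytic and $\|\psi_x\|_\infty\le2$. Hence (11) gives

$$Q(u^*)\le2\|\zeta\|+2/n.\tag{13}$$

For any $v\in\mathcal N$,

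$$F_{u^*v}(x)=\psi_0\chi_{u^*(x)-g_\theta(x)}F_v(x)+\zeta\chi_{u^*(x)-v(x)}.$$

The factor multiplying $F_v(x)$ is an average of functions $\chi_z$ with $|z|\le2\epsilon$. So (10) and (11) give

$$[F_{u^*v}(x)-F_v(x)]_v\le\tfrac18[F_v(x)]_v+\|\zeta\|.\tag{14}$$

Consider one block. Write $(F,G)=\mathbb P\langle F(X),(1-A_v)G(X)\rangle$ and $|F|^2=(F,F)$. Given the covariates, $Z_{uv}$ has mean $(F_{uv},F_v)/|F_{uv}|$. By (6) and Lemma 2, its conditional variance is at most $CT^{1-b}B/n$.

The conditional mean is at most $|F_v|$. For $u=u^*$, by (14), it is at least

$$|F_v|-2|F_{u^*v}-F_v|\ge\tfrac34|F_v|-2\|\zeta\|.$$

Also, $|F_v|^2$ is an average of independent variables in $[0,\|\varphi_e\|^2]$ with mean $Q(v)^2$. If $Q(v)=0$ then $|F_v|=0$ almost surely. Otherwise

$$\mathrm E\big(|F_v|-Q(v)\big)^2\le\operatorname{var}(|F_v|^2)/Q(v)^2\le CT^{1-b}B/n.$$

Let $\delta_n^2=C_1T^{1-b}B/n$ with $C_1$ large. By Chebyshev's inequality, each of the inequalities

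$$Z_{uu^*}\le Q(u^*)+\delta_n,\qquad Z_{u^*v}\ge\tfrac34Q(v)-2\|\zeta\|-\delta_n\qquad(u,v\in\mathcal N)$$

holds with probability at least $3/4$. When all of them hold for the medians, the definition of $\hat v$ gives

$$\tfrac34Q(\hat v)\le Q(u^*)+2\|\zeta\|+2\delta_n.$$

On the remaining event, of probability at most $n^{-2}$, use $Q(\hat v)^2\le\|\varphi_e\|^2\le CT^{1-b}$. Now apply (13) and take expectations. ∎

**Lemma 5.** *On the lowest band, if $\gamma\le m$,*

$$\mathrm E\|\hat\varphi-\varphi_Y\|^2\le C\big(T_0^{1-b}+\|\kappa_{g_\theta}\|^2\big)/n.$$

*Proof.* Here $T=T_0$, $\epsilon=1/(20T^2)$ and $\tau\le C$. Let $\rho_{uv}=\Pr(s_{uv}(X)\ne0)$. The statistic (4) has variance at most $C\rho_{uv}B/n$. Its mean is at most $-\epsilon\rho_{uv}$ if $v=u^*$, and at least $\epsilon\rho_{uv}$ if $u=u^*$. With probability at least $3/4$, it deviates from its mean by at most

$$C(\rho_{uv}B/n)^{1/2}\le\epsilon\rho_{uv}/2+C'B/(n\epsilon).$$

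Passing to medians gives $\rho_{u^*\hat v}\le CB/(n\epsilon^2)$ with probability at least $1-n^{-2}$.

Put $\Delta=g_\theta-\hat v$ and $\rho=\mathrm E_X1\{|\Delta(X)|>5\epsilon\}$. Since $\rho\le\rho_{u^*\hat v}$ and $B\le CT^{2\gamma}$,

$$T\,\mathrm E\rho^2\le CT^{9+4\gamma}/n^2\le C/n.\tag{15}$$

Let $\Delta_0=\Delta1\{|\Delta|\le5\epsilon\}$, $\psi_0=\mathrm E_X\chi_{\Delta_0(X)}$ and $\zeta=p_{\hat v}-\psi_0\varphi_e$. On this band $\hat v$ is independent of the first subsample, so $\mathrm E\|\zeta\|^2\le T/n+4T\,\mathrm E\rho^2$.

If $|\Delta(x)|\le5\epsilon$, then

$$F_{\hat v}(x)-\varphi_e=\psi_x(p_{\hat v}-\zeta),\qquad\psi_x=(\chi_{\Delta(x)}-1)/\psi_0.$$

By (10), $|\psi_x|\le1$ on the disc, and $|\psi_x|\le\frac32\cdot5\epsilon T\le1/T$ on $I$. Thus $[F_{\hat v}(x)-\varphi_e]_{\hat v}\le\|\zeta\|/T+1/n$. For the other $x$ this norm is at most $2\sqrt T$.

Subtracting the constant $\varphi_e$ from $F_{\hat v}$ does not change (12). Hence

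$$\|\mathcal B_{\hat v}\|\le2\big(\|\zeta\|/T+1/n+2\rho\sqrt T\big),$$

and (15) gives $\mathrm E\|\mathcal B_{\hat v}\|^2\le C/n$. Finally, $\|\kappa_{\hat v}-\kappa_{g_\theta}\|^2\le T(5\epsilon T+2\rho)^2$, which has bounded expectation. Lemma 3 completes the proof. ∎

**Proof of Theorem 1.** Consider a band $I=(S,T]$ other than the lowest. By Lemma 3, its risk averaged over $\xi$ is at most

$$C\tau T^{1-b}/n+D_I(\theta),\qquad D_I(\theta)=C\int_\Theta\mathrm E\big(\|\mathcal B_{\hat v}\|^2+\|\kappa_{\hat v}\|^2/n\big)\,d\xi.\tag{16}$$

Use the same variables $(X_i,e_i)$ for all $\theta$, and put $\theta'=\theta-\xi$. For $v=v_0+\xi\cdot x$ we have $g_\theta-v=g_{\theta'}-v_0$. Therefore the residuals, $A_v$, $F_v$ and the selected element $\hat v_0\in\mathcal N_0$ depend on $(\theta,\xi)$ only through $\theta'$.

Fix $\theta'$ and the variables $(X_i,e_i)$ of the first two subsamples. Then $\hat v(x)=\theta\cdot x+\tilde v(x)$, and neither $\tilde v$ nor $W(x)=(1-A_{\hat v})F_{\hat v}(x)$ depends on $\theta$. By (12),

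$$\mathcal B_{\hat v}(t)=-\mathrm E_X\Big[e^{it\theta\cdot X}e^{it\tilde v(X)}\{W(X)-\mathrm E_XW(X)\}(t)\Big].$$

Applying (7) at each $t$ gives $\int\|\mathcal B_{\hat v}\|^2d\sigma\le CS^{-a}Q(\hat v)^2$. In the same way, $\int\|\kappa_{\hat v}\|^2d\sigma\le CS^{-a}T$. The integral over $(\theta,\xi)\in\Theta\times\Theta$ is at most the integral over $(\theta,\theta')\in\Theta\times2\Theta$. Lemma 4 now yields

$$\int D_I\,d\sigma\le CS^{-a}\big(T+T^{1-b}\Lambda^\gamma\big)/n.\tag{17}$$

It remains to sum over the bands. With our tuning, $\tau\le C$. The conditions $T\le n^2$, $T^b\le n$ and $B\le n$ clearly hold on the lowest band.

*The case $a>1$, $b=1$.* The number of bands is bounded. For small $\eta$ we have $T_J\le n^{1/a+2\eta}\le n$ and $B\le Cn^{\gamma/a+3\gamma\eta}=o(n)$, so the lemmas apply. Since $T\ge T_0$, the right side of (17) is at most

$$Cn^{a\eta-1}\big(T^{1-a}+n^{\gamma\eta}T^{\gamma-a}\big)\le Cn^{-1-\eta}$$

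for small $\eta$. By (9), the frequencies beyond $T_J$ satisfy the same bound. With Lemma 5 we obtain

$$R_n(\hat f;P,\theta)\le\frac Cn\Big(1+\int_0^\infty|\kappa_{g_\theta}|^2\Big)+D_n(\theta),\qquad\int D_n\,d\sigma\le Cn^{-1-\eta},\tag{18}$$

where $D_n\ge0$. By (7) and $a>1$, the bracket has bounded $\sigma$-integral.

*The other cases.* We have $m>1/2$ and $T\le n^{1/m}$, so $T\le n^2$ and $T^b\le n$. For small $\eta$, $\Lambda^\gamma\le T^{(m+\gamma)/2}=o(n)$, so the lemmas apply. Since $S=T/2$, (16) and (17) bound the averaged risk of each band by $CT^{1-\min(a,b)}/n$.

If $\min(a,b)<1$, these bounds form a geometric series with sum $O(r_n)$. If $a=b=1$, there are $O(\log n)$ terms of order $n^{-1}$. By Lemma 5 and (7), the lowest band contributes $O(r_n)$. By (9), so do the frequencies beyond $T_J$. ∎

**Proof of Theorem 2.** In the proof of Theorem 1, the exponent $a$ of A1 entered only through (7). So (18) holds for any $\sigma$ as in Lemma 1, with $a$ replaced by $a+s-d>\max(1,\gamma)$.

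Since $n$ runs through powers of two, $\sum_nnD_n$ is $\sigma$-integrable. So is the bracket in (18). The Borel set $\{\theta:\limsup_nnR_n=\infty\}$ therefore has measure zero for every such $\sigma$. By Frostman's lemma (Mattila 1995, Theorem 8.8), a Borel set of positive $s$-dimensional Hausdorff measure carries such a $\sigma$. The result follows. ∎

For the lower bounds we use priors on $P$ that do not depend on $\theta$, and we reveal $\theta$ to the statistician. The Bayes risk is the expected integrated posterior variance.

We also use a standard fact. Suppose the prior is indexed by independent fair bits, and that changing one bit $\omega$ moves the law of the data by at most $\nu$ in total variation. Then

$$\mathrm E\operatorname{var}(\omega\mid\text{data})\ge(1-\nu)/4.\tag{19}$$

Indeed, if the other bits are revealed and $q_0,q_1$ are the two densities of the data, the expected posterior variance is $\frac12\int q_0q_1/(q_0+q_1)\ge\frac14\int\min(q_0,q_1)$.

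**Proof of Theorem 3.** (a) For small $h$, put $l=\lfloor h^{-a/d}\rfloor$ and divide $[0,1]^d$ into $l^d$ cubes with lower corners $x_q$. Let $X$ put mass $l^{-d}$ uniformly on each set

$$x_q+\tfrac h2\big\{(\omega_q,0,\dots,0)+[0,1]^d\big\},$$

where the $\omega_q\in\{0,1\}$ are independent fair bits. A ball of radius $r$ has mass at most $Ch^a(r/h)^d$ if $r\le h$, at most $Ch^a$ if $h\le r\le1/l$, and at most $Cr^d$ if $r\ge1/l$. So A1 holds.

Construct the law of $Z\in[0,1]$ in the same way, with $(1,b)$ in place of $(d,a)$ and new bits. Take $g\equiv\mathrm EZ$ and $e=Z-\mathrm EZ$. Then

$$\varphi_Y(t)=\mathrm Ee^{it\theta\cdot X}\;\mathrm Ee^{itZ}.$$

Let $1/h\le t\le2/h$. Under the prior, the first factor is a sum of $l^d$ independent terms, each with variance at least $c\theta_1^2l^{-2d}$. Its variance is therefore at least $c\theta_1^2h^a$. Similarly, the second factor has variance at least $ch^b$.

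Choose $h=c_0n^{-1/m}$ with $c_0$ so small that the construction with the larger exponent has at least $2n$ cells. Reveal the bits of the other construction. At least half of the cells contain no observation, and their bits remain independent and fair given the data. Hence

$$\mathrm E\operatorname{var}(\varphi_Y(t)\mid\text{data})\ge c\theta_1^2h^{a+b}.$$

Integrating over $t$ and $\theta$ gives $R_n^*\ge cn^{-(a+b-1)/m}$.

For $a=b=1$, take $g=0$ and $X=(U,0,\dots,0)$ with $U$ uniform on $[0,1]$. Let $e$ have density

$$1+n^{-1/2}\sum_{1\le j\le\sqrt n/2}\omega_j\cos(2\pi jz),\qquad|z|\le1/2.$$

This density lies between $1/2$ and $3/2$. Changing one bit gives a $\chi^2$ divergence of at most $1/n$ per observation, so (19) holds with $\nu=2^{-1/2}$ by Pinsker's inequality. Moreover, $\varphi_Y(2\pi j)=\kappa_{g_\theta}(2\pi j)\,\omega_j/(2\sqrt n)$, and $f_\theta$ is supported in $[-2,2]$. By Bessel's inequality on this interval, the Bayes risk is at least

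$$\frac cn\sum_{1\le j\le\sqrt n/2}|\kappa_{g_\theta}(2\pi j)|^2.$$

The $j$th summand is bounded below when $2\pi j|\theta_1|\le1$, so its average over $\theta$ is at least $c/j$. This gives $cn^{-1}\log n$. For $g(x)=x_1^2$ and $-1<\theta_1<0$, the Fresnel integral gives $|\kappa_{g_\theta}(t)|^2\sim\pi/t$, which proves the remark after Table 1.

(b) The sinc kernel with cutoff $T$ has averaged risk at most $C(T^{1-a-b}+T/n)$, by (9). Taking $T=n^{1/(a+b)}$ gives the upper bound.

For the lower bound use the first prior in (a) with $h=n^{-1/(a+b)}$. Let $p(t)$ be the mean of $|\varphi_Y(t)|^2$ over the prior and $\theta$. On $[1/h,2/h]$ we have $c/n\le p(t)\le Ct^{-a}\le1/2$. If $k$ is the Fourier transform of the kernel, the mean risk at such a frequency is

$$|1-k|^2p+|k|^2(1-p)/n\ge c/n.$$

Integration gives $c/(nh)$, as required.

(c) Take $g=0$, design density $1+\cos(2\pi jx_1)$, and error density $1+\cos(2\pi jz)$ on $[-1/2,1/2]$, for $j=1,\dots,N$. The value $\varphi_Y(2\pi j)$ is $1/4$ under model $j$ and $0$ under the others. The response densities are supported in a common interval of length two, so their squared $L^2$ distances are at least $1/32$.

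Each law of the sample is at most $4^n$ times a common probability measure. Hence any rule identifies $j$ with average probability at most $4^n/N$. Applying this to the rule that selects the density closest to a given estimate shows that the maximal risk is at least $(1-4^n/N)/128$. Let $N\to\infty$. ∎

**Proof of Theorem 4.** Part (a) follows from Theorems 1 and 3.

(b) Here $\gamma=m=d$, so Lemma 5 still applies. Above $T_0$ use dyadic bands with $\Lambda=2T$. Stop at the last $T_J\le c_0n^{1/d}$, with $c_0$ so small that $B\le n$. Now $\tau\le C\log n$. By (16) and (17), each of the $O(\log n)$ bands contributes $O(n^{-1}\log n)$. By (9), the remaining frequencies contribute $O(n^{-1})$.

(c) Let $e$ be uniform on $[-1/2,1/2]$, with density $f_e$. For a small $\delta>0$ put

$$k=\lfloor n^\delta\rfloor,\qquad l=\big\lceil(8dn/k^2)^{1/(d+1)}\big\rceil,\qquad h=d/l,\qquad w=3(k+1)h.$$

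Then $w\to0$ and

$$c\le nl^{-d}h/k^2\le1/8.\tag{20}$$

*The prior.* Divide $[0,1]^d$ into $l^d$ large cubes, indexed by $q$. On each of them, $\theta\cdot x$ varies by at most $h$. Divide these into small cubes of side $r=1/(lk^7)$. Call the concentric cube of side $r/2$ the core of a small cube, and let $X$ be uniform on the union of the cores. Its density is at most $2^d$.

Since $\beta<1$, we can choose $\delta$ so that $w\le(r/2)^\beta$ for large $n$. Then any function that is constant on each core, with values in $[0,w]$, extends to a member of $\mathcal G$.

Draw independent fair bits $\omega_{qj}$, $1\le j\le k$. Given the bits, draw the values on the cores independently, using in cube $q$ the law

$$\lambda_q=\frac13\delta_0+\frac13\delta_w+\frac1{3k}\sum_{j=1}^k\delta_{(3j+\omega_{qj})h},$$

where $\delta_z$ is the point mass at $z$. The density $\lambda_q*f_e$ is at least $1/3$ on $[-1/2,1/2+w]$. With $I_j=[3jh,(3j+1)h]$, changing $\omega_{qj}$ from 0 to 1 adds to it the function

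$$H_j=(3k)^{-1}\big(1_{I_j+1/2}-1_{I_j-1/2}\big).$$

*The bits cannot be recovered.* Fix $q$ and $j$. Consider the auxiliary model in which the value of $g$ is redrawn from $\lambda_q$ for each observation in cube $q$. In that model, changing $\omega_{qj}$ gives a Kullback–Leibler divergence of at most $3nl^{-d}\int H_j^2\le1/8$, by (20). The total variation distance is thus at most $1/4$.

Call an observation in cube $q$ informative if $Y_i-\theta\cdot X_i\notin[w-1/2,1/2]$. Any other observation in the cube contributes the factor 1 to the conditional likelihood, whatever the value of $g$. So the actual and auxiliary densities agree unless some core contains two informative observations. In the auxiliary model this event has probability at most

$$n^2k^{7d}(wr^d)^2=(nl^{-d}w)^2k^{-7d}\le Ck^{6-7d}\to0.$$

Hence (19) holds in the actual model with $\nu=1/2$.

*The Bayes risk.* Let $\bar f=\mathrm E(f_\theta\mid\omega)$. Up to a nonrandom function, $\bar f$ equals $\sum_{q,j}\omega_{qj}G_{qj}$, where

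$$G_{qj}(y)=\mathrm E\big[1\{X\in\text{cube }q\}H_j(y-\theta\cdot X)\big].$$

For fixed $q$ these functions have disjoint supports. The positive part of each has integral $l^{-d}h/(3k)$ and is supported in an interval of length at most $2h$. So $\int G_{qj}^2\ge cl^{-2d}h/k^2$.

Given the data, bits belonging to different large cubes are independent. By (19) and (20), the Bayes risk for estimating $\bar f$ is therefore

$$\sum_{q,j}\mathrm E\operatorname{var}(\omega_{qj}\mid\text{data})\int G_{qj}^2\ge c\,kl^d\cdot l^{-2d}h/k^2\ge c'k/n.$$

Finally, given the bits, $f_\theta$ is a sum of $r^{-d}$ independent contributions from the cores. Each has integrated variance at most $2wr^{2d}$. Thus $\mathrm E\int(f_\theta-\bar f)^2\le2wr^d=O(n^{-1})$. By the triangle inequality, the Bayes risk for $f_\theta$ is at least $ck/n$ for every $\theta\in\Theta$. ∎
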